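# The minimal capital for a Value-at-Risk constraint in Heston's model: three regimes of correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much initial capital is needed to satisfy a Value-at-Risk constraint $\mathbb P(X(T)<K)\le\varepsilon$ in Heston's market. The horizon is fixed, wealth is non-negative, leverage is unrestricted, the equity premium is a positive multiple of the variance, and Feller's condition holds. We determine how the fraction of the guarantee's cost that can be saved behaves as $\varepsilon\downarrow0$. The answer depends on the sign of the stock-variance correlation $\rho$. Let $\mathcal L=\ln(1/\varepsilon)$. For $\rho>0$, the saving is asymptotically linear in $\varepsilon$, with an explicit slope. For $\rho=0$, it is of order $\varepsilon\,\mathcal L^{-1/18}\exp(k\mathcal L^{1/3})$. For $\rho<0$, it is of order $\varepsilon^{1-1/q_*}\mathcal L^{\mu_*}\exp(\beta_*\sqrt{\mathcal L})$, where $q_*$ marks the explosion of the Riccati equation of the unconstrained problem. The constants $k,\mu_*,\beta_*$ are explicit, and the last two estimates are two-sided up to constant factors.

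## 1 Introduction

Escobar-Anel, Havrylenko and Zagst (2022) maximize expected utility in the market of Heston (1993) subject to a Value-at-Risk (VaR) constraint on terminal wealth. They assume that the initial capital is large enough for the constraint to be feasible. This paper asks how large that is. A full guarantee costs $Ke^{-rT}$, so the question is how much of this amount is released by tolerating a shortfall with a small probability $\varepsilon$.

We find three laws, selected by the sign of the correlation, and none of them is the Black–Scholes law. For negative correlation, the method links the constrained and unconstrained problems. We continue the Riccati equation of the power-utility investor to exponents $\gamma>1$ and reselect the exponent at every instant from one scalar equation. This gives a subsolution and a supersolution of the Hamilton–Jacobi–Bellman (HJB) equation whose initial values agree up to a constant factor. We also show that, for $|\rho|<1$, pricing with the minimal martingale measure or with the measure of Escobar-Anel et al. overstates the saving by a power of $\varepsilon$ along a sequence $\varepsilon\downarrow0$.

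In related work, Kulldorff (1993) and Browne (1999) maximize the probability of reaching a goal under deterministic coefficients. Föllmer and Leukert (1999) treat general claims by a Neyman–Pearson argument, which is not explicit in incomplete markets. Leung, Song and Yang (2013) give dual and HJB characterizations in factor models, and Liang et al. (2026) study goal-reaching problems in such models by viscosity and numerical methods. Rates for shortfall probabilities are known as the horizon tends to infinity; see Hata, Nagai and Sheu (2010) and Puhalskii and Stutzer (2016). We know of no earlier sharp rate for the minimal capital at a fixed horizon in the incomplete Heston market.

Several ingredients come from elsewhere. The Riccati equation is that of Kraft (2005). For $\gamma>1$, it is also that of the $q$-optimal measure of Hobson (2004). Friz et al. (2011) derive the tail of the Heston stock price from a critical moment and a "critical slope". Our formula for $\rho<0$ has the same shape, but their Mellin inversion concerns one fixed law and does not apply to a control problem. The form $\Phi(-\sqrt{2E})$ of our ansatz is borrowed from saddle-point approximations (Lugannani and Rice, 1980). Updating an exponential tilt with the state is familiar from importance sampling (Dupuis and Wang, 2004).

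Section 2 states the problem and the main theorem. Section 3 gives the construction for negative correlation, Section 4 evaluates the leading exponent, and Section 5 concludes. Appendix A studies the Riccati equation, and Appendix B contains the remaining proofs.

## 2 Minimal capital problem and its asymptotic solution

Let $W_1,W_2$ be independent Brownian motions generating the filtration. The interest rate $r$ is constant. The stock satisfies $dS/S=r\,dt+dR$, where

$$
dR=\lambda v\,dt+\sqrt v\,dW_1,\qquad dv=\kappa(\theta-v)\,dt+\sigma\sqrt v\,(\rho\,dW_1+\bar\rho\,dW_2),\qquad \bar\rho=\sqrt{1-\rho^2}.
$$

Throughout, $\lambda,\kappa,\theta,\sigma,v_0,T,K>0$ and $\rho\in[-1,1]$ are fixed. We assume $2\kappa\theta>\sigma^2$, so $v$ stays positive. A wealth process is admissible if $e^{-rt}X(t)=x_0+\int_0^t\varphi\,dR\ge0$ for a progressively measurable $\varphi$ with $\int_0^T\varphi^2dt<\infty$ a.s.

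Define the *capital relief* $s(\varepsilon)$ by

$$
\inf\{x_0:\ \mathbb P(X(T)<K)\le\varepsilon\text{ for some admissible }X\text{ with }X(0)=x_0\}=Ke^{-rT}\,(1-s(\varepsilon)).
$$

Requiring $X>0$ does not change this infimum, since a little cash can be added.

We work with the relative funding gap $1-X(t)e^{r(T-t)}/K$. For $w\in(0,1)$, let $\mathcal W(w)$ be the set of $[0,1]$-valued processes $w(t)=w+\int_0^t\varphi\,dR$, and put

$$
\Pi(w)=\inf_{\mathcal W(w)}\mathbb E[w(T)].
$$

**Lemma 2.1 (Reduction).** $\Pi(w)$ is the infimum of $\mathbb P(X(T)<K)$ over admissible $X$ with $x_0=Ke^{-rT}(1-w)$. Hence $\Pi(w)<\varepsilon$ implies $s(\varepsilon)\ge w$, and $\Pi(w)>\varepsilon$ implies $s(\varepsilon)\le w$.

*Proof.* See Appendix B.

Let $\tau=T-t$, and let $B(\tau,q)$ solve

$$
B_\tau=P_q(B),\quad B(0,q)=0,\qquad P_q(b)=\tfrac q2(\lambda-\rho\sigma b)^2-\kappa b-\tfrac12\sigma^2b^2. \tag{2.1}
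$$

For $q=\gamma/(\gamma-1)$, the function $-B$ is the coefficient of $v$ in the exponent of the unconstrained value function with utility $x^\gamma/\gamma$.

Suppose $\rho<0$. For those $q$ with $q\rho^2>1$ and $P_q>0$ on $[0,\infty)$, the solution explodes at $T_*(q)=\int_0^\infty db/P_q(b)$. By Lemma A.1, the equation $T_*(q)=\tau$ has a unique root $q_*(\tau)$. We set

$$
q_*=q_*(T),\qquad \chi_*=q_*\rho^2-1>0,\qquad \Theta=-T_*'(q_*)=\frac12\int_0^\infty\frac{(\lambda-\rho\sigma b)^2}{P_{q_*}(b)^2}\,db .
$$

The notation $f\asymp g$ means that $f/g$ stays between two positive constants that depend only on the model parameters.

**Theorem 2.2 (Capital relief).** Let $c_0=(v_0+\kappa\theta T)/\sigma$ and $\mathcal L=\ln(1/\varepsilon)$. Under the standing assumptions, the following hold as $\varepsilon\downarrow0$.

(i) If $\rho>0$, then $s(\varepsilon)/\varepsilon\to e^{\lambda c_0/\rho}$. Moreover, $s(\varepsilon)\le\varepsilon e^{\lambda c_0/\rho}$ for every $\varepsilon\in(0,1)$.

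(ii) If $\rho=0$, then

$$
s(\varepsilon)\asymp\varepsilon\,\mathcal L^{-1/18}\exp\Big(\big(\tfrac{27}4\lambda^2c_0^2\,\mathcal L\big)^{1/3}\Big).
$$

(iii) If $\rho<0$, then

$$
s(\varepsilon)\asymp\varepsilon^{1-1/q_*}\,\mathcal L^{\mu_*}\exp\big(\beta_*\sqrt{\mathcal L}\big),
$$

where

$$
\beta_*=\sqrt{\frac{8v_0(q_*-1)}{\sigma^2\chi_*\Theta\,q_*^3}},\qquad \mu_*=\frac{q_*-1}{q_*\chi_*}\Big(\frac{\kappa\theta}{\sigma^2}-\frac14\Big)-\frac1{2q_*}.
$$

*Proof.* See Appendix B.

**Remarks to Theorem 2.2**

1. With constant variance $v$, the relief is $\Phi(\Phi^{-1}(\varepsilon)+\lambda\sqrt{vT})\asymp\varepsilon\exp(\lambda\sqrt{2vT\mathcal L})$, where $\Phi$ is the standard normal distribution function (Browne, 1999). Whatever $v$ is chosen, this overstates $s(\varepsilon)$ by an unbounded factor if $\rho\ge0$. It understates it by an unbounded factor if $\rho<0$.
2. The VaR investor gives up the states in which the stock falls. If $\rho<0$, the variance and the Sharpe ratio are high in those states, which makes them unusually expensive relative to their probability.
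3. In the complete case $\rho=-1$, we get $q_*\mu_*=\kappa\theta/\sigma^2-3/4$. This is the logarithmic exponent in Theorem 2 of Friz et al. (2011).

Now complete the market with the measure $\mathbb Q$ whose density process satisfies $dZ/Z=-\sqrt v\,(\lambda\,dW_1+\lambda^v(t)\,dW_2)$. The relief becomes $s_{\mathbb Q}(\varepsilon)=\sup\{\mathbb Q(A):\mathbb P(A)\le\varepsilon\}$.

**Corollary 2.3 (Cost of incompleteness).** Let $|\rho|<1$, and let $\lambda^v$ be deterministic and continuous on $[0,T]$ with $\lambda^v(T)=0$. Then there is $\delta>0$ such that

$$
\limsup_{\varepsilon\downarrow0}\ \varepsilon^{\delta}\,s_{\mathbb Q}(\varepsilon)/s(\varepsilon)=\infty .
$$

*Proof.* See Appendix B.

The corollary covers the measure chosen by Escobar-Anel et al. (2022) and the minimal martingale measure $\lambda^v=0$. Leung et al. (2013, Section 3.3.1) argue that the latter is dual optimal for a constant benchmark in their factor model. That conclusion does not hold in the present market.

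## 3 Detailed construction for negative correlation

Let $\rho<0$. We use the state variables $\xi=\sqrt v$ and $\zeta=-\Phi^{-1}(w)$. We parameterize the control by $a$, where $dw=-\Phi'(\zeta)(a/\xi)\,dR$. Put $\nu=\kappa\theta-\sigma^2/4$ and $n=4\nu/\sigma^2>0$. By Itô's formula, the space-time generator is

$$
\mathcal A^a=-\partial_\tau+\Big(\frac\nu{2\xi}-\frac{\kappa\xi}2\Big)\partial_\xi+\Big(a\lambda\xi+\frac{a^2\zeta}2\Big)\partial_\zeta+\frac{\sigma^2}8\partial_{\xi\xi}+\frac{\rho\sigma a}2\partial_{\zeta\xi}+\frac{a^2}2\partial_{\zeta\zeta}.
$$

At each state we select $q\in(0,q_*(\tau))$ from

$$
\zeta=(q-1)\,m,\qquad m:=\sqrt{2vB_q(\tau,q)}. \tag{3.1}
$$

By Lemma A.1, the right-hand side increases strictly in $q$ from a negative value to $+\infty$. Where (3.1) is solvable, define

$$
E=v\,[\,q(q-1)B_q+B\,],\qquad z=\sqrt{2E},\qquad a_*=\xi(\lambda-\rho\sigma B)/m .
$$

**Proposition 3.1 (Matching sub- and supersolutions).** Let $\rho<0$. There are constants $z_0\ge3$ and $C$, and smooth functions $\Gamma^+,\Gamma^-,\hat a$ on $\{0<\tau\le T,\ \xi>0,\ z\ge z_0\}$, such that $u^\pm=\Phi(-z)e^{-\Gamma^\pm}$ satisfy:

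(a) $\mathcal A^au^+\ge-Cu^+$ for all $a\in\mathbb R$, while $\mathcal A^{\hat a}u^-\le Cu^-$ and $\tau\hat a^2\le C$;

(b) $-C\le\Gamma^\pm\le C\tau(1+\ln z)$;

(c) $\Gamma^\pm(T,\zeta,\sqrt{v_0})=\frac n{2\chi_*}\ln\zeta+O(1)$ as $\zeta\to\infty$.

*Proof.* See Appendix B.

**Remarks to Proposition 3.1**

1. The feedback $\hat a$ is $a_*$ plus an explicit correction. Under $a_*$,
$$dw=\frac{\Phi'(\zeta)}\zeta\cdot\frac{\lambda-\rho\sigma B}{1-\gamma}\,dR,\qquad \gamma=\frac q{q-1}.$$
For small gaps, $\Phi'(\zeta)/\zeta\sim w$. The *gap* is then invested according to the unconstrained formula, with an exponent $\gamma>1$ that is updated through (3.1).
2. When the gap exceeds $1/2$, the exponent passes through infinity and becomes negative. The variables $(q,\zeta)$ make this passage smooth.

## 4 Numerical illustration

The equation $T_*(q_*)=T$ involves only an elementary integral. The table gives its rounded solution for the two parameter sets of Escobar-Anel et al. (2022), with $\lambda=1$.

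| Market | $\kappa$ | $\sigma$ | $\rho$ | $T$ | $q_*$ | $1-1/q_*$ |
|---|---|---|---|---|---|---|
| average | 3.6129 | 0.3 | −0.4 | 1 | 29.7 | 0.97 |
| average | 3.6129 | 0.3 | −0.4 | 3 | 19.7 | 0.95 |
| turbulent | 0.8171 | 0.2928 | −0.7571 | 1 | 10.9 | 0.91 |
| turbulent | 0.8171 | 0.2928 | −0.7571 | 3 | 4.9 | 0.80 |

These are asymptotic exponents. They do not estimate $s(\varepsilon)$ at a particular level such as $1\%$.

## 5 Conclusion

Under our assumptions, the capital released by a small VaR tolerance is asymptotically linear in the tolerance for positive correlation. It gains a cube-root exponential factor at zero correlation and follows a fractional power law for negative correlation. For $\rho\le0$ we determine the relief up to constant factors. We do not identify limiting constants in those cases, and the estimates are not uniform as $\rho\to0$.

## Appendix A. Results on the unconstrained Riccati equation

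In this appendix $\rho<0$. From now on, $C$ denotes positive constants that depend only on the model parameters. To obtain bounds that are uniform as $\tau\downarrow0$, we rescale:

$$
y=q\tau,\qquad y_*(\tau)=\tau q_*(\tau),\qquad \beta(\tau,y)=B(\tau,y/\tau),\qquad \chi(\tau)=q_*(\tau)\rho^2-1 .
$$

**Lemma A.1.**

(a) The root $q_*(\tau)$ exists and is unique. The functions $y_*$ and $\tau\chi$ extend to smooth positive functions on $[0,T]$. In particular, $y_*>\tau$.

(b) $(y_*-y)\beta$ is smooth on $\{0\le\tau\le T,\ 0\le y\le y_*\}$ and positive at $y=y_*$. Also, $\beta_y>0$ for $y<y_*$.

(c) The function $x(\tau,y):=(y-\tau)\sqrt{2\beta_y}$ satisfies $x_y>0$ for $0\le\tau\le T$ and $0\le y<y_*$.

*Proof.* (a) Put $g=B/(\lambda-\rho\sigma B)$ and $\bar g=1/(|\rho|\sigma)$. Then $B=\lambda g/(1-g/\bar g)$, and (2.1) becomes

$$
g_\tau=\tfrac12\lambda q-V(g),\qquad V(g)=\kappa g+\tfrac\sigma2(\lambda\sigma+2\kappa\rho)g^2 .
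$$

Hence $T_*(q)=\int_0^{\bar g}dg/(\lambda q/2-V)$ for $q>\frac2\lambda\max_{[0,\bar g]}V$. This threshold is at least $\frac2\lambda V(\bar g)=\rho^{-2}$. Above it, $T_*$ decreases strictly from $\infty$ to $0$. The number $y_*$ solves $\int_0^{\bar g}dg/(\lambda y/2-\tau V)=1$. The implicit function theorem applies to this equation also at $\tau=0$, where $y_*=2\bar g/\lambda$. Finally, $\tau\chi=y_*\rho^2-\tau$.

(b) As a function of $(\tau,y)$, $g$ is the value at $s=1$ of the solution of $\partial_sg=\lambda y/2-\tau V(g)$ started at $0$. For $0\le y\le y_*$, this solution stays in $[0,\bar g]$ and is smooth in the parameters. Its first three $y$-derivatives start at $0$ and satisfy

$$
\partial_sg_1=\tfrac\lambda2-\tau V'g_1,\qquad \partial_sg_2=-\tau V'g_2-\tau V''g_1^2,\qquad \partial_sg_3=-\tau V'g_3-3\tau V''g_1g_2 .
$$

Thus $g_1>0$ for $s>0$. At $s=1$, the function $\bar g-g$ therefore has a single, simple zero at $y=y_*$. This gives (b).

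(c) Since $V''$ is constant, the equations give $V''g_2\le0$ and then $g_3\ge0$. The quantity $\Sigma=2g_1g_3-3g_2^2$ satisfies $\partial_s\Sigma=\lambda g_3-2\tau V'\Sigma$, so $\Sigma\ge0$.

Thus $g$ has non-negative Schwarzian derivative $\Sigma/(2g_1^2)$ in $y$, and so does its Möbius image $\beta$. The Schwarzian of $\beta$ equals $-2H_{yy}/H$ with $H=\beta_y^{-1/2}$, so $H$ is concave in $y$. Therefore

$$
x_y=\sqrt2\,\frac{H+(\tau-y)H_y}{H^2}\ge\sqrt2\,\frac{H(\tau,\tau)}{H^2}>0 .\qquad\square
$$

Equation (3.1) now reads $x(\tau,y)=\sqrt\tau\zeta/\xi$. We denote this common value by $x$.

**Lemma A.2.** Where (3.1) is solvable, $z$ is smooth and positive. It tends to $0$ at the boundary $q=0$, and $z\ge\zeta$. Moreover,

$$
E_\tau=vP_q(B),\qquad E_\xi=2\xi B,\qquad E_\zeta=qm, \tag{A.1}
$$

$$
|z-\zeta|\le C(\sqrt\tau\xi+\tau|\zeta|),\quad |zz_{\xi\xi}|\le C,\quad |zz_{\zeta\xi}|\le C\sqrt\tau,\quad |zz_{\zeta\zeta}|\le C\tau, \tag{A.2}
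$$

$$
\tau z^2\le Cqm^2,\qquad \tau a_*^2\le C,\qquad q\le C/\tau. \tag{A.3}
$$

On $\{x\le1\}$, $B$ is bounded. On $\{x\ge1\}$, there is a smooth positive function $c_1$ on $[0,T]$ such that

$$
z\le C\zeta,\qquad qm\le C\zeta,\qquad B=c_1(\tau)x+O(1),\qquad q_*(\tau)-q\le C/(\tau x). \tag{A.4}
$$

*Proof.* For $q\ne1$, we have $E=\frac q{q-1}\frac{\zeta^2}2+vB$. By (3.1), this expression is stationary in $q$. This gives (A.1), and the case $q=1$ follows by continuity.

Put $f^2=2\tau E/v=2[y(y-\tau)\beta_y+\tau\beta]$. It vanishes at $y=0$, and $\partial_yf^2=2y\,x_y\sqrt{2\beta_y}$. Hence $f=\sqrt\tau z/\xi$ is $y$ times a smooth positive function. Also,

$$
f^2-x^2=2\tau[(y-\tau)\beta_y+\beta].
$$

This identity gives $z\ge\zeta$. It also gives $f=x$ at $\tau=0$, so $h=(f-x)/\tau$ is smooth for $y<y_*$.

Near $y=y_*$, we have $h=2[(y-\tau)\beta_y+\beta]/(f+x)$. By Lemma A.1(b), each of $x,f,h,\beta$ is there $(y_*-y)^{-1}$ times a smooth positive function. So $f/x$, $h/x$, $\beta/x$ and $y$ are smooth functions of $(\tau,1/x)$ up to $1/x=0$. Viewing $h$ as a function of $(\tau,x)$, compactness yields

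$$
f+|h|\le C(1+|x|),\qquad |h_{xx}|\le C(1+|x|)^{-3}.
$$

Since $z=\zeta+\sqrt\tau\,\xi\,h(\tau,\sqrt\tau\zeta/\xi)$, we get

$$
(zz_{\xi\xi},\ zz_{\zeta\xi},\ zz_{\zeta\zeta})=fh_{xx}\cdot(x^2,\ -\sqrt\tau x,\ \tau).
$$

This proves (A.2).

The ratios $\tau z^2/(qm^2)=f^2/(2y\beta_y)$ and $\tau a_*^2=(\lambda-\rho\sigma\beta)^2/(2\beta_y)$ extend continuously to the compact set in Lemma A.1(b). This proves (A.3). For (A.4), use the expansions in $1/x$, together with $z/\zeta=f/x$ and $qm/\zeta=y/(y-\tau)$. The denominator $y-\tau$ is bounded away from $0$ on $\{x\ge1\}$. $\square$

## Appendix B. Proofs of main results

We use one standard fact. Since $\sup_{t\le T}\mathbb E[e^{\epsilon v(t)}]<\infty$ for small $\epsilon>0$, Novikov's criterion on short intervals shows that the stochastic exponential of $\int\sqrt v\,(f_1dW_1+f_2dW_2)$ is a martingale whenever $f_1,f_2$ are bounded. Notation introduced within a proof, or a part of a proof, is local to it.

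### Proof of Lemma 2.1

Given $X$, stop its gap on reaching $0$. The result lies in $\mathcal W(w)$, and $\mathbb E[w(T)]\le\mathbb P(w(T)>0)\le\mathbb P(X(T)<K)$.

Conversely, take a process in $\mathcal W(w)$ and $T'<T$. After $T'$, use $\varphi=-(T-t)^{-1/2}$ until the gap leaves $(0,1)$. The drift is non-positive and integrable, while $\int_{T'}^Tv/(T-t)\,dt=\infty$. So the gap is a bounded supermartingale after $T'$ and reaches $\{0,1\}$ strictly before $T$. The shortfall probability is therefore at most $\mathbb E[w(T')]$. Let $T'\uparrow T$. $\square$

### Proof of Proposition 3.1

We compute the residual of $\Phi(-z)$, introduce a correction, and check the sign of what remains. Write

$$
\langle f,g\rangle=a^2f_\zeta g_\zeta+\tfrac{\rho\sigma a}2(f_\zeta g_\xi+f_\xi g_\zeta)+\tfrac{\sigma^2}4f_\xi g_\xi,\qquad \eta=\sqrt q\,m\,(a-a_*),\qquad \Lambda=\frac{\Phi'(z)}{z\Phi(-z)} .
$$

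The Mills ratio bounds give $1\le\Lambda\le1+z^{-2}$. By (A.3),

$$
\tau a^2\le C(1+\eta^2/z^2). \tag{B.1}
$$

**Step 1. The uncorrected ansatz.** We have $\mathcal A^a\Phi(-z)/\Phi(-z)=\Lambda[\frac12\langle E,E\rangle-z\mathcal A^az]$. By (A.1) and $\zeta=(q-1)m$, the terms in the bracket without second derivatives of $z$ sum to

$$
\tfrac q2v(\lambda-\rho\sigma B)^2-aqm\xi(\lambda-\rho\sigma B)+\tfrac12a^2qm^2-\nu B=\tfrac12\eta^2-\nu B .
$$

The others are $O(1+\tau a^2)$ by (A.2). Hence

$$
\frac{\mathcal A^a\Phi(-z)}{\Phi(-z)}=\frac\Lambda2\eta^2-\Lambda\nu B+O(1+\eta^2/z^2). \tag{B.2}
$$

The term $\nu B$ is unbounded for large $x$ and must be compensated.

**Step 2. The correction.** Fix a smooth cutoff $\vartheta$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $M\ge1$ and $x\ge1$, set

$$
k=2\chi c_1\sqrt\tau\,\zeta,\qquad \omega=k\xi,\qquad Y=\frac{\zeta^2}{\omega+M},
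$$

$$
J^\pm=\frac n2\ln Y\pm\Big(\frac{3M^2}{2(\omega+M)}-Y^{-1/2}\Big),\qquad \Gamma^\pm=\frac{\vartheta(x)}{\chi(\tau)}J^\pm .
$$

Put $\Gamma^\pm=0$ for $x\le1$. We choose $M$ first and $z_0$ afterwards. Constants marked with $M$ may depend on $M$, and no constant depends on $z_0$.

By (A.4), we can take $z_0$ so large that $\zeta^2\ge M$ on $\{x\ge1\}$. We have $1/\chi\asymp\tau$, $k\asymp\zeta/\sqrt\tau$ and $\omega\asymp\zeta^2/x$. Hence $1/C\le Y\le\min(Cx,z^2)$, which gives (b). At $(\tau,\xi)=(T,\sqrt{v_0})$, we have $Y\asymp\zeta$ for large $\zeta$, which gives (c).

We drop the superscript $\pm$. One or two applications of $\zeta\partial_\zeta$ and $\xi\partial_\xi$ to $J$ give functions bounded by $C_M$. If $\xi\partial_\xi$ is among them, the bound improves to $C_M\min(1,\omega)$. Also $|\tau J_\tau|\le C_M$. Where $\vartheta$ is not locally constant, $J$ is bounded and $\omega\ge1/C$. Therefore, on $\{x\ge1\}$,

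$$
\begin{gathered}
\zeta|\Gamma_\zeta|+\zeta^2|\Gamma_{\zeta\zeta}|+\xi|\Gamma_\xi|+\xi^2|\Gamma_{\xi\xi}|\le C_M\tau,\\
|\Gamma_\xi|+\zeta|\Gamma_{\zeta\xi}|\le C_M\sqrt\tau\,\zeta,\qquad |\Gamma_\tau|\le C_M(1+\ln^+Y).
\end{gathered} \tag{B.3}
$$

**Step 3. Completing the square.** To obtain $\mathcal A^au/u$, add $-\mathcal A^a\Gamma+\Lambda\langle E,\Gamma\rangle+\frac12\langle\Gamma,\Gamma\rangle$ to (B.2).

On $\{x\ge1\}$, we have $\xi+\xi B\le C\xi x=C\sqrt\tau\zeta$. By (A.4) and (B.3), every term containing a $\zeta$-derivative of $\Gamma$ is then $O_M(1+\tau a^2)$. The coefficient of $\Gamma_\xi$ in $\langle E,\Gamma\rangle$ is

$$
\tfrac{\sigma^2}2\xi B+\tfrac{\rho\sigma}2aqm=-\tfrac{\sigma^2}2(q\rho^2-1)\xi B+\tfrac{\rho\sigma}2\sqrt q\,\eta+\tfrac{\rho\sigma\lambda}2q\xi .
$$

Both $\xi\Gamma_\xi$ and $q\xi\Gamma_\xi$ are $O_M(1)$. Put $\tilde\eta=\eta+\frac{\rho\sigma}2\sqrt q\,\Gamma_\xi$. Since $q\Gamma_\xi^2\le C_Mz^2$, we have $\eta^2/z^2\le C_M+2\tilde\eta^2/z^2$. Thus, on the whole domain,

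$$
\frac{\mathcal A^au}u=\frac\Lambda2\tilde\eta^2+\mathcal R+\Gamma_\tau+O_M(1+\tilde\eta^2/z^2), \tag{B.4}
$$

where

$$
\mathcal R=-\tfrac{\sigma^2}8(\Lambda q\rho^2-1)\Gamma_\xi^2-\Lambda\tfrac{\sigma^2}2(q\rho^2-1)\xi B\,\Gamma_\xi-\Lambda\nu B-\tfrac\nu{2\xi}\Gamma_\xi-\tfrac{\sigma^2}8\Gamma_{\xi\xi}.
$$

**Step 4. The sign of the remainder.** We claim that

$$
\pm(\mathcal R+\Gamma_\tau)\ge-C_M. \tag{B.5}
$$

For $x\le1$, the only term is $-\Lambda\nu B$, which is bounded. For $1\le x\le2$, all terms are $O_M(1)$ by (B.3), because $\tau/\xi^2=x^2/\zeta^2$, $B$ and $Y$ are bounded.

For $x\ge2$, we make three replacements in $\mathcal R$. Each costs $O_M(1)$ by (A.4) and (B.3).

- Replace $\Lambda$ by $1$ in the first two terms. The error is at most $C(\tau z^2)^{-1}|\Gamma_\xi|(|\Gamma_\xi|+\xi B)$.
- Replace $q\rho^2-1$ by $\chi$. The error is at most $C(\tau x)^{-1}|\Gamma_\xi|(|\Gamma_\xi|+\xi B)\le C_M\xi|\Gamma_\xi|/\tau$.
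- Replace $B$ by $c_1x=k/(2\chi\xi)$. The error is at most $C(1+\chi\xi|\Gamma_\xi|)$.

Since $\Gamma_\xi=kJ_\omega/\chi$ and $\Gamma_{\xi\xi}=k^2J_{\omega\omega}/\chi$, we obtain

$$
\mathcal R=\frac{\sigma^2k^2}{8\chi}\,\mathcal B+O_M(1),\qquad \mathcal B=-J_\omega^2-2J_\omega-\frac n\omega(\Lambda+J_\omega)-J_{\omega\omega}.
$$

Put $j=M/(\omega+M)\in(0,1)$. Then

$$
J_\omega=-\frac{nj}{2M}\mp\frac32j^2\mp\frac j{2M\sqrt Y},\qquad J_{\omega\omega}=O(j^2/M),\qquad \frac1\omega=\frac j{M(1-j)} .
$$

Consequently, with an error constant independent of $M$,

$$
\mathcal B=\pm\frac j{M\sqrt Y}\pm3j^2-\frac94j^4+n\Big[\frac jM-\frac{\Lambda+J_\omega}\omega\Big]+O(j^2/M).
$$

We bound the square bracket in three cases.

- For the lower sign and $M>n$, we have $\Lambda+J_\omega\ge1-nj/(2M)>0$. The bracket is at most $nj^2/(2M^2)$.
- For the upper sign and $j\ge0.9$, we have $\Lambda+J_\omega\le\frac{10}9-1.215<0$. The bracket is positive.
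- For the upper sign and $j\le0.9$, we have $\Lambda+J_\omega\le1+z^{-2}$. The bracket is at least $-10j^2/M-9z^{-2}$.

Fix $M$ so large that $\frac34j^2$ absorbs all terms of order $j^2/M$. Then

$$
\pm\mathcal B\ge\frac j{M\sqrt Y}-\frac C{z^2}=\frac{\sqrt Y}{\zeta^2}-\frac C{z^2}.
$$

Since $k^2/\chi\asymp\zeta^2$, it follows that $\pm\mathcal R\ge\sqrt Y/C-C_M$. This dominates $|\Gamma_\tau|\le C_M(1+\ln^+Y)$ up to a constant and proves (B.5).

**Step 5. Conclusion.** Choose $z_0$ so large that $\frac\Lambda2\tilde\eta^2$ absorbs the error $O_M(\tilde\eta^2/z^2)$ in (B.4). The inequality for $u^+$ follows. For $u^-$, take

$$
\hat a=a_*-\frac{\rho\sigma\,\Gamma^-_\xi}{2m},
$$

so that $\tilde\eta=0$. The bound on $\tau\hat a^2$ follows from (B.1). $\square$

### Proof of Theorem 2.2

In each case we estimate $\Pi(w)$ as $w\downarrow0$ and apply Lemma 2.1. Write $L=\ln(1/w)$.

**Part 1. Positive correlation.** Let $b=\lambda/(\rho\sigma)$. For any process in $\mathcal W(w)$, the drift of $w(t)e^{-b(v+\kappa\theta\tau)}$ is

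$$
e^{-b(v+\kappa\theta\tau)}\,v\,\big[\varphi(\lambda-\rho\sigma b)+w(t)(\kappa b+\tfrac12\sigma^2b^2)\big]\ge0 .
$$

This process is bounded, so it is a submartingale. Hence $\Pi(w)\ge we^{-\lambda c_0/\rho}$.

Conversely, let $Y$ be the stochastic exponential of $-kR$, where $k>0$. Let $t_j$ be the time at which $Y$ reaches $j>1$, capped at $T$. For $w\le1/j$, the process $wY(\cdot\wedge t_j)$ lies in $\mathcal W(w)$. By Girsanov's theorem,

$$
\mathbb E[Y(t_j)]=\tilde{\mathbb E}\Big[\exp\Big(-k\lambda\int_0^{t_j}v\,dt\Big)\Big],
$$

where $v$ has drift $\kappa\theta-(\kappa+k\rho\sigma)v$ under the new measure. Letting $j\to\infty$ and using the Cox–Ingersoll–Ross bond formula gives

$$
\limsup_{w\downarrow0}\frac{\Pi(w)}w\le\exp\Big(-b_k(T)v_0-\kappa\theta\int_0^Tb_k\Big).
$$

Here $b_k(0)=0$ and $b_k'=k\rho\sigma(b-b_k)-\kappa b_k-\frac12\sigma^2b_k^2$. Thus $0\le b_k\le b$, and $b_k\to b$ on $(0,T]$ as $k\to\infty$. Hence $\Pi(w)/w\to e^{-\lambda c_0/\rho}$, which proves (i).

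**Part 2. Zero correlation.** Put $\ell=-\ln w(t)$ and $dw=w\pi\,dR$. The drift of $u=we^{-G(\tau,\ell,v)}$ is $u\mathcal D$, where

$$
\mathcal D=G_\tau-\kappa(\theta-v)G_v+\tfrac12\sigma^2v(G_v^2-G_{vv})+vI,
$$

$$
I=\pi\lambda(1+G_\ell)+\tfrac12\pi^2\big(G_\ell(1+G_\ell)-G_{\ell\ell}\big).
$$

We prove that

$$
\Pi(w)\asymp w\,L^{1/18}\exp\big(-(\tfrac{27}4\lambda^2c_0^2L)^{1/3}\big). \tag{B.6}
$$

**Step 1. Lower bound.** Set

$$
c=\frac{v+\kappa\theta\tau}\sigma,\qquad N=(\tfrac{27}4\lambda^2c^2\ell)^{1/3},\qquad \psi(N)=N-\tfrac16\ln(1+N),\qquad G=\psi(N)+\lambda c\ge0 .
$$

Then $G_\tau=\kappa\theta G_v$, $G_v>0$ and $G_\ell>0$. Since $N\psi''\le2\psi'$, we also have $G_{\ell\ell}\le0$. Thus $I\ge-\frac{\lambda^2}2(1+1/G_\ell)$ for all $\pi$. Using $N_c^2N_\ell=\lambda^2$ and $N_{cc}=-N_c^2/(2N)$, we find

$$
\frac{2\mathcal D}v\ge N_c^2\Big[\psi'^2-\psi''+\frac{\psi'}{2N}-\frac1{\psi'}\Big].
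$$

Put $y=1/(6+6N)<1/6$. Then $\psi'=1-y$ and $\psi''=6y^2$. Moreover, $\psi'/(2N)\ge3y+12y^2$ and $1/\psi'\le1+y+2y^2$. The bracket is therefore at least $5y^2$, so $\mathcal D\ge0$.

Apply this to $w(t)/e$ for any process in $\mathcal W(w)$, so that $\ell\ge1$. Stop when $w(t)=1/k$. Then $u$ is a bounded submartingale, and its initial value is at most $\mathbb E[w(T)]+1/k$. Letting $k\to\infty$ gives the lower bound in (B.6).

**Step 2. A supersolution.** For $\tau,\delta>0$, put $\eta=(\lambda\sigma\tau/4)^2$, $g=\delta/(\delta+\eta)$ and

$$
\hat A=\frac{4\kappa\theta}{\sigma^2}\sqrt{1+\eta/\delta},\qquad \hat B=\frac{\lambda^2\tau}{4\sqrt{\delta(\delta+\eta)}},\qquad F=\hat A+\hat Bv .
$$

Direct differentiation gives

$$
\hat A_\tau=\kappa\theta\hat B,\qquad \hat B_\tau=\frac{\lambda^2g^{3/2}}{4\delta},\qquad \sigma^2\hat B^2=\frac{\lambda^2(1-g)}\delta,\qquad \delta\hat B_\delta=-\frac{1+g}2\hat B,
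$$

$$
-\delta F_\delta=\frac{1+g}2\hat Bv+\frac{1-g}2\hat A,\qquad \delta^2F_{\delta\delta}=\frac{3+2g+3g^2}4\hat Bv+\frac{(1-g)(3+g)}4\hat A .
$$

Define $h=h(\ell)>0$ by $h+\ln h=\ell$, and redefine $N=\min_{\delta>0}(\delta h+F)$. The minimizer solves $h=-F_\delta$, and it is unique and smooth. At the minimizer, the formulas above give

$$
\delta F_{\delta\delta}\ge h,\qquad \delta^2F_{\delta\delta}\ge\tfrac12(1-g)N .
$$

The envelope theorem gives $N_\tau=F_\tau$, $N_v=\hat B$ and $N_h=\delta$. Furthermore,

$$
-N_{hh}=\frac1{F_{\delta\delta}}\le\frac\delta h,\qquad -\sigma^2N_{vv}=\frac{\sigma^2\hat B_\delta^2}{F_{\delta\delta}}\le\frac{\lambda^2}\delta\,\frac{(1+g)^2}{2N}.
$$

On $\{N\ge N_0\}$, where $N_0=4+4\kappa\theta/\sigma^2$, take

$$
\psi(N)=N-\tfrac16\ln N,\qquad G=\psi(N)-\frac\kappa{\sigma^2}(v+\kappa\theta\tau),\qquad \pi=-\frac\lambda{\psi'\delta}.
$$

Since $\psi''>0$, $h''>0$ and $h'=h/(1+h)$, we have $0<G_\ell\le\psi'\delta$ and

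$$
G_\ell-G_{\ell\ell}\le\psi'\delta\,(h'+h'^2/h)\le\psi'\delta .
$$

Hence $I\le(1+G_\ell)(\pi\lambda+\frac12\pi^2\psi'\delta)\le-\lambda^2/(2\psi'\delta)$. Also, $\kappa G_v+\frac12\sigma^2G_v^2\le\frac12\sigma^2\psi'^2\hat B^2$. With $y=1/(6N)\le1/24$, these bounds give

$$
\begin{aligned}
\frac{2\delta}{\lambda^2v}\mathcal D&\le\frac g2+(1-y)^2(1-g)+3y(1-y)(1+g)^2-\frac1{1-y}\\
&\le\Big[1+y-2y^2-\frac1{1-y}\Big]+g\Big[\frac12-(1-y)^2+9y\Big]\le0 .
\end{aligned}
$$

**Step 3. Upper bound.** Follow this feedback until $N=N_0$, $\ell=0$ or $\ell=k$, and stop trading then. As $\tau\downarrow0$, $N$ tends to $4\kappa\theta/\sigma^2<N_0$, uniformly for bounded $\ell$ and $v$. So trading stops strictly before $T$.

At $N=N_0$, $G$ is bounded above. At $\ell=0$, test the minimum defining $N$ with $\delta=(\lambda\sigma/\kappa)^2$. Then $\hat B\le\kappa/\sigma^2$, so $G\le C$ again. Hence $w(T)\le Cu+e^{-k}$, with $u$ evaluated at the stopping time. Since $u$ is a non-negative supermartingale and $k$ is arbitrary,

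$$
\Pi(w)\le Cw\,e^{-G(T,L,v_0)}.
$$

At the initial point, $F\ge\lambda c_0\delta^{-1/2}-C$ for all $\delta$, and $h=L-O(\ln L)$. Thus $N\ge(\frac{27}4\lambda^2c_0^2L)^{1/3}-C$. In particular, the initial point lies in $\{N>N_0\}$ for small $w$. This proves (B.6).

To invert (B.6), insert $L=\mathcal L-(\frac{27}4\lambda^2c_0^2\mathcal L)^{1/3}+\frac1{18}\ln\mathcal L\pm C$ with $C$ large. The cube-root term changes by $o(1)$, and Lemma 2.1 gives (ii).

**Part 3. Negative correlation.**

**Step 1. Lower bound.** Take any process in $\mathcal W(w)$, and define $\zeta(t)$ from the scaled gap $\Phi(-z_0)w(t)$. Then $z\ge\zeta\ge z_0$, and $u^+\le Cw(t)$ by Proposition 3.1(b). Stop at time $T-1/k$ or when $w(t)=1/k$. By Proposition 3.1(a), $e^{Ct}u^+$ is a bounded submartingale. Letting $k\to\infty$ gives

$$
u^+\big(T,-\Phi^{-1}(\Phi(-z_0)w),\sqrt{v_0}\big)\le C\,\Pi(w).
$$

**Step 2. Upper bound.** Start from $\zeta=-\Phi^{-1}(w)>z_0$. Use $\hat a$ until $z=z_0$ or $t=T-1/k$, and stop trading then. The feedback is smooth and bounded on this time interval, so the state equation has a solution up to the stopping time. The process $e^{-Ct}u^-$ is a non-negative supermartingale.

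If we stop at $z=z_0$, then $u^-\ge1/C\ge w(T)/C$. Otherwise $\tau=1/k$. For large $k$, (A.2) and Proposition 3.1(b) then give

$$
\Phi(-\zeta)\le\Phi(-z)+C(\sqrt\tau\xi+\tau)\le u^-+C(\sqrt\tau\xi+\tau).
$$

Taking expectations and letting $k\to\infty$ yields $\Pi(w)\le Cu^-(T,-\Phi^{-1}(w),\sqrt{v_0})$.

**Step 3. Evaluation.** As $q\uparrow q_*$,

$$
T_*(q)-T=\int_{B(T,q)}^\infty\frac{db}{P_q(b)}\sim\frac2{\sigma^2\chi_*B(T,q)} .
$$

By Lemma A.1(b), $B(T,q)$ is therefore $r_*/(q_*-q)$ plus a smooth function, where $r_*=2/(\sigma^2\chi_*\Theta)$. As $\zeta\to\infty$, equation (3.1) gives

$$
\frac1{q_*-q}=\frac\zeta{(q_*-1)\sqrt{2v_0r_*}}+O(1).
$$

With $p_*=q_*/(q_*-1)$, it follows that

$$
E=\frac q{q-1}\frac{\zeta^2}2+v_0B=\frac{p_*\zeta^2}2+\frac{\sqrt{2v_0r_*}}{q_*-1}\,\zeta+O(1).
$$

The starting points in Steps 1 and 2 both satisfy $\zeta^2/2=L-\frac12\ln L+O(1)$. Also, $-\ln u^\pm=E+\ln z+\Gamma^\pm+O(1)$. Proposition 3.1(c) now gives

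$$
\ln\frac1{\Pi(w)}=p_*L+\frac{2\sqrt{v_0r_*}}{q_*-1}\sqrt L+\Big(\frac n{4\chi_*}-\frac{p_*-1}2\Big)\ln L+O(1).
$$

The coefficients of $\sqrt L$ and $\ln L$ are $p_*^{3/2}\beta_*$ and $p_*\mu_*$. Insert $L=\mathcal L/p_*-\beta_*\sqrt{\mathcal L}-\mu_*\ln\mathcal L\pm C$ with $C$ large. Lemma 2.1 gives (iii). $\square$

### Proof of Corollary 2.3

Set $q_*=\infty$ if $\rho\ge0$. For $q>1$, let $D$ solve

$$
D'=P_q(D)+\tfrac q2\big(\lambda^v(T-\tau)-\bar\rho\sigma D\big)^2,\qquad D(0)=0 .
$$

While $D$ is finite, Itô's formula and the fact stated at the start of this appendix give

$$
\mathbb E[Z(T)^q]=\mathbb E\Big[Z(T-\tau)^q\exp\Big((q-1)\Big(D(\tau)\,v(T-\tau)+\kappa\theta\int_0^\tau D\Big)\Big)\Big].
$$

By Fatou's lemma, this moment is infinite if $D$ explodes before $T$. We show that this happens for some $q<q_*$.

- Let $\rho\ge0$. Since $\lambda^v(T)=0$ and $\bar\rho>0$, we have $(\lambda-\rho\sigma D)^2+(\lambda^v-\bar\rho\sigma D)^2\ge(1+D^2)/C$ for small $\tau$. So $D$ explodes before $T$ once $q$ is large.
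- Let $\rho<0$. The additional square in the equation for $D$ is at least $1$ once $D\ge b_0$, for some $b_0$ independent of $q$. For $q$ near $q_*$, the explosion time is at most $\int_0^\infty db/(P_q(b)+1_{\{b\ge b_0\}})$. This is less than $T$ at $q_*$, and hence also for slightly smaller $q$.

Choose $q<q'<q''<q_*$. Suppose $s_{\mathbb Q}(\varepsilon)=O(\varepsilon^{1-1/q'})$. Taking $A=\{Z(T)>y\}$ gives $\mathbb P(Z(T)>y)=O(y^{-q'})$, which contradicts $\mathbb E[Z(T)^q]=\infty$. On the other hand, Theorem 2.2 gives $s(\varepsilon)=O(\varepsilon^{1-1/q''})$. The claim follows with $\delta=1/q'-1/q''$. $\square$
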